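# Joint Positivity and Persistence of Correlated Gaussian Random Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, to leading exponential order for large $N$, the probability that several correlated $N\times N$ matrices of the Gaussian orthogonal, unitary or symplectic ensemble are all positive definite. The number of matrices is fixed and they are assumed to form a Gauss–Markov sequence. The probability is $r_0^{\,\beta N^2/4+o(N^2)}$, where $\beta$ is the Dyson index and $r_0$ is a residue of a rational function specified by a Wronskian identity. For two matrices with correlation $\alpha\in(-1,1)$ we find $r_0=(4-\omega-\omega^{-1})/6$, where $\alpha=\omega^2(3-\omega)/(3\omega-1)$ and $\omega>1$. This is a matrix counterpart of Sheppard's arcsine formula. For a stationary sequence we also find the large $N$ persistence constant, as the root of an explicit series. Finally, we obtain the limiting density of states of each conditioned matrix.

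## I. Introduction

The Gaussian ensembles are the standard models for the Hessian or stability matrix of a complex system. They consist of $N\times N$ real symmetric ($\beta=1$), complex Hermitian ($\beta=2$) or quaternion self-dual ($\beta=4$) matrices with weight $\exp(-\frac{\beta}{2}\mathrm{Tr}\,M^2)$. Here $\mathrm{Tr}\,M^2$ is the sum of the squares of the $N$ eigenvalues. Such a matrix is very rarely positive definite. By pushing the Coulomb gas of eigenvalues with a hard wall, Dean and Majumdar [1] found
$$
\mathrm{Prob}[M>0]=3^{-\beta N^2/4+o(N^2)}. \tag{1}
$$
They also solved the problem of two walls acting on the same spectrum.

What happens if the walls act on different, correlated matrices? This question arises when a system has to be stable at two values of a parameter, or at several successive times. We consider the sequence
$$
M_{k+1}=\alpha_kM_k+\sqrt{1-\alpha_k^2}\;G_k,\qquad -1<\alpha_k<1,
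$$
where $M_1,G_1,G_2,\dots$ are independent matrices from one of the three ensembles, and we study
$$
P_{N,n}=\mathrm{Prob}[M_1>0,\dots,M_n>0].
$$
For $N=1$ this is a classical orthant probability, and Sheppard [2] showed that $P_{1,2}=\frac14+\frac1{2\pi}\arcsin\alpha_1$. When all the $\alpha_k$ are equal, $P_{1,n}$ decays exponentially in $n$. Its rate has been much studied in the theory of persistence [3], but to our knowledge it has no known closed form.

Both problems can be solved for large $N$. For two matrices with fixed correlation $\alpha\in(-1,1)$ we prove
$$
P_{N,2}=\left(\frac{4-\omega-\omega^{-1}}{6}\right)^{\beta N^2/4+o(N^2)},\qquad \alpha=\frac{\omega^2(3-\omega)}{3\omega-1},\quad 1<\omega<2+\sqrt3 . \tag{2}
$$
For the stationary sequence $\alpha_k=\alpha\in(-1,1)$ we prove that $\Lambda_N=\lim_{n\to\infty}P_{N,n}^{1/n}$ satisfies
$$
\Lambda_N=r_*^{\,\beta N^2/4+o(N^2)},\qquad \sum_{m=1}^\infty\frac{r_*^m-\alpha^m}{1-\alpha^mr_*^m}=\frac12 , \tag{3}
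$$
where $r_*$ is the unique root in $(0,1)$.

These formulas follow from a result for arbitrary correlations. Since $P_{N,n}$ factorizes when some $\alpha_k$ vanishes, assume that none does. Choose times $0=t_0<t_1<\dots<t_n$ and signs $\epsilon_1,\dots,\epsilon_n$ such that $\alpha_k=\epsilon_k\epsilon_{k+1}\sqrt{t_k/t_{k+1}}$. Consider the functions
$$
f(z)=\sum_{k=0}^n\frac{r_k}{z-p_k},\qquad g(z)=z+c-\sum_{k=1}^n\frac{t_kr_k}{z-p_k}, \tag{4}
$$
with $c$ real, $r_k>0$, $p_0=0$, and $\epsilon_kp_k<0$ for $k\ge1$. We call the pair $(f,g)$ *admissible* if $|p_j|<|p_k|$ whenever $j<k$ and $\epsilon_j=\epsilon_k$, and if
$$
fg'-f'g=\frac2z . \tag{5}
$$
We show that an admissible pair always exists. For any such pair, with $n$ and the $\alpha_k$ fixed and $\beta=1,2,4$,
$$
\lim_{N\to\infty}\frac{4}{\beta N^2}\ln P_{N,n}=\ln r_0 . \tag{6}
$$
For $n=1$, the pair $f=\frac{z+1/3}{z(z+1)}$, $g=\frac{z(z+3)}{z+1}$ is admissible with $t_1=3$. It gives $r_0=1/3$, which is Eq. (1).

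Let us place these results in context. For $\beta=2$ and finite $N$, gap probabilities of coupled Gaussian matrices are known to satisfy nonlinear partial differential equations [4]. The closest large $N$ work is that of Eynard and of Bertola [5]. They describe the Hermitian two-matrix model with hard edges, at the formal level, through a spectral curve. A wall that acts on a GUE process at all times, rather than at discrete times, was treated in [6]. We have not found Eqs. (2), (3) or (6) in the literature.

Our starting point is Matytsin's hydrodynamic formula for the Itzykson–Zuber integral [7], which we quote in its rigorous form [8,9]. The complex Burgers equation is a familiar tool for emptiness and limit shape problems [10], as is the counting of real roots that we use with it [11]. The convexity we exploit is McCann's displacement convexity [12]. Our existence proof follows the idea of building a real rational function from its critical values, as in [13]. The new parts are the solution for any number of walls, the proof that it is the true minimum, and its evaluation.

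In Section II we prove Eq. (6) and find the conditioned density of states. Section III treats two matrices and Section IV the stationary sequence. Section V contains our conclusions.

## II. The Coulomb Fluid Formulation and the Probability of Joint Positivity

### A. The large $N$ variational problem

Let $B(t)$ be the matrix Brownian motion with $B(0)=0$ whose increment over a time $h$ has weight $\exp[-\frac{\beta N}{4h}\mathrm{Tr}(\Delta B)^2]$. Its spectrum follows the semicircle law on $[-2\sqrt t,2\sqrt t]$ for large $N$. We may take $M_k=\epsilon_k\sqrt{N/(2t_k)}\,B(t_k)$, so that our event becomes $\epsilon_kB(t_k)>0$ for all $k$. We also observe $B$, without constraints, at two times $\delta\in(0,t_1)$ and $L>t_n$.

The transition density of the eigenvalues from $a$ to $b$ in time $h$ is $Z_h^{-1}\prod_{i<j}|b_i-b_j|^\beta J_h(a,b)$, where
$$
J_h(a,b)=\int dU\,\exp\Big[-\frac{\beta N}{4h}\mathrm{Tr}(a-UbU^{-1})^2\Big].
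$$
Here $dU$ is the normalized Haar measure, and $\frac4{\beta N^2}\ln Z_h\to\ln h-\frac32$. Write $\Sigma(\mu)=\iint\ln|x-y|\,d\mu(x)\,d\mu(y)$.

We use the following theorem, proved in [8] for $\beta=1,2$ and extended in [9] to a range that includes $\beta=4$. Suppose that $a$ and $b$ are uniformly bounded and that their empirical measures tend to $\mu$ and $\nu$, with $\Sigma(\mu)$ and $\Sigma(\nu)$ finite. Then
$$
\frac{4}{\beta N^2}\ln J_h\to\ln h-\frac32-\Sigma(\mu)-\Sigma(\nu)-\inf\int_0^h\!\!\int\Big(u^2+\frac{\pi^2}{3}\rho^2\Big)\rho\,dx\,dt . \tag{7}
$$
The infimum is over weakly continuous paths of probability densities from $\mu$ to $\nu$ that satisfy $\partial_t\rho+\partial_x(\rho u)=0$ in the weak sense.

First restrict all the observed spectra to $[-K,K]$. On this range $N^{-2}\ln J_h$ is uniformly Lipschitz in the Wasserstein distance, so it converges uniformly to a continuous function. On a compact interval the Vandermonde factor gives an empirical measure $\mu$ the large deviation weight $\exp[\beta N^2\Sigma(\mu)/2]$ [14]. We may therefore apply Laplace's method. The terms $\Sigma$ at the times $t_1,\dots,t_n$ cancel, and $-\frac{4}{\beta N^2}$ times the logarithm of the restricted probability tends to the infimum of
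$$
F=\frac1\delta\int x^2d\mu_\delta+\ln\delta-\frac32-\Sigma(\mu_\delta)-\Sigma(\mu_L)+\mathcal A,\qquad \mathcal A=\int_\delta^L\!\!\int\Big(u^2+\frac{\pi^2}{3}\rho^2\Big)\rho\,dx\,dt . \tag{8}
$$
The infimum is over paths $\mu_t=\rho\,dx$ that obey the constraints at the observation times. Below we construct such a path with bounded support and finite $F$. In particular $P_{N,n}\ge e^{-CN^2}$.

For large $K$ the restriction is harmless. Our event is convex. Hargé's inequality [15] says that a centered Gaussian vector, conditioned on a convex set and then recentered, gives no larger a mean to any convex function than the original vector does. Apply it to $\max(\|B\|-3\sqrt L,0)$. With conditional probability tending to one, each observed matrix is then within $3\sqrt L+1$ of its conditional mean in operator norm. By invariance, that mean is a multiple of the identity. The multiple is bounded, because $N^{-1}\mathrm{Tr}B$ has tails $e^{-cN^2y^2}$ while $P_{N,n}\ge e^{-CN^2}$.

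We now label the fluid by its mass. Let $Y(t,s)$, $0<s<1$, be the quantile function of $\mu_t$. Below, subscripts $t$ and $s$ on functions of $(t,s)$ denote derivatives. The constraints read $\epsilon_kY(t_k,s)\ge0$. Since $\mu\mapsto Y$ is an isometry from Wasserstein space into $L^2(0,1)$, we have $\iint Y_t^2\,ds\,dt\le\iint u^2\rho\,dx\,dt$ [16, Thm. 8.3.1]. Hence
$$
\mathcal A\ge\int_\delta^L\!\!\int_0^1\Big(Y_t^2+\frac{\pi^2}{3Y_s^2}\Big)ds\,dt, \tag{9}
$$
where $Y_s$ is the absolutely continuous part of the derivative. There is equality when $u=Y_t$.

### B. The optimal flow

Fix an admissible pair and put $x(z;t)=g(z)+tf(z)$. Eq. (5) remains true with $x(\cdot\,;t)$ in place of $g$. Expanding it at $\infty$, at $0$ and at $p_k$ ($k\geq1$) gives
$$
\sum_{k=0}^nr_k=1,\qquad g(z)=\frac z{r_0}+O(z^2),\qquad x(z;t_k)=\frac{2(z-p_k)^2}{3r_kp_k}+O\big((z-p_k)^3\big). \tag{10}
$$
In the upper half-plane $\mathbb H$ we have $\mathrm{Im}f<0$, and we write $f=u-i\pi\rho$ with $\rho>0$. For $z\in\mathbb H$ there is exactly one real time at which $x(z;t)$ is real, namely
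$$
t(z)=-\frac{\mathrm{Im}\,g}{\mathrm{Im}f}=\frac{1+\sum_kt_kr_k|z-p_k|^{-2}}{\sum_kr_k|z-p_k|^{-2}}>0 . \tag{11}
$$
We call the corresponding position $X(z)=x(z;t(z))$.

For real $x$ and $t>0$, the equation $x(z;t)=x$ has at most one root in $\mathbb H$, counted with multiplicity. To see this, suppose first that $t$ is not one of the $t_k$. Then $x(\cdot\,;t)$ has $n+2$ simple poles on the circle $\mathbb R\cup\{\infty\}$. The residue at $p_k$ has the sign of $t-t_k$, and the pole at infinity behaves like a pole with negative residue. By the ordering of the $p_k$, the sign changes exactly twice around the circle. Each of the other $n$ arcs between poles contains a real root, which leaves at most one conjugate pair. For $t=t_k$, the degree and the number of such arcs both drop by one.

It follows that $z\mapsto(t,X)$ is a diffeomorphism onto an open set. Regarding $z$ and $f$ as functions of $(t,x)$ on this set, we obtain
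$$
\partial_tf+f\partial_xf=0,\qquad d\Big(\frac{xf}2+\ln z\Big)=f\,dx-\frac{f^2}2\,dt . \tag{12}
$$
The first identity comes from differentiating $x=g+tf$. The second follows by substituting $g=x-tf$ in $f\,dg-g\,df=2\,dz/z$. Its imaginary part shows that
$$
s=1-\frac{\arg z}\pi+\frac{X\rho}2\qquad\text{satisfies}\qquad ds=\rho\,(dx-u\,dt).
$$

Let us examine the boundary of $\mathbb H$.

- Near a real point that is not a pole, $t$ and $X$ are bounded and $\rho\to0$. Thus $s\to0$ on the negative axis and $s\to1$ on the positive axis.

- Near $p_k$, $k\ge1$, we have $t-t_k=-\mathrm{Im}\,x(z;t_k)/\mathrm{Im}f$. Eq. (10) then gives
$$
t-t_k=O(|z-p_k|^3),\qquad X=O(|z-p_k|^2),\qquad f=O(|z-p_k|^{-1}). \tag{13}
$$
So $s$ has the same limit as at the neighbouring real points.

- We have $t\to0$ precisely when $z\to0$, and then $|z|\sim r_0\sqrt t$. We have $t\to\infty$ precisely when $z\to\infty$, and then $|z|\sim\sqrt t$. In both limits, uniformly in $\phi=\arg z$,
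$$
\frac X{\sqrt t}=2\cos\phi+o(1),\qquad\sqrt t\,f=e^{-i\phi}+o(1),\qquad s=1-\frac\phi\pi+\frac{\sin2\phi}{2\pi}+o(1). \tag{14}
$$

The map $z\mapsto(t,s)$ is therefore a local diffeomorphism which is proper over each of the regions $s<0$, $0<s<1$ and $s>1$ of the half-plane $t>0$. Since $s$ is bounded, the image misses the two outer regions. Being open, it also misses their boundaries. The map is thus a connected covering of the strip $(0,\infty)\times(0,1)$, and hence a diffeomorphism onto it.

We have obtained a flow $X(t,s)$ of unit mass. In the variables $(t,s)$ it satisfies
$$
X_t=u,\qquad X_s=\frac1\rho,\qquad u_t=\Pi_s,\qquad\text{where }\ \Pi=\frac{\pi^2}3\rho^3 . \tag{15}
$$
The third equation is the real part of the Burgers equation in (12). For $\delta\le t\le L$, Eq. (13) shows that $X$ is bounded and that $|f|^2\le C\max_k|t-t_k|^{-2/3}$. The action is therefore finite.

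The flow obeys the constraints. By Eq. (10), a curve on which $x(z;t_k)$ is real leaves $p_k$ vertically into $\mathbb H$. Along this curve $t=t_k$, and $X\to0$ as $z\to p_k$. Hence $X(t_k,0^+)=0$ if $\epsilon_k=1$, and $X(t_k,1^-)=0$ if $\epsilon_k=-1$. Since $X$ increases with $s$, we get $\epsilon_kX(t_k,s)>0$.

We also need the Hilbert transform $H\rho(x)=\mathcal P\!\int\rho(y)\,dy/(x-y)$ at the two end times:
$$
H\rho=u\quad(t=L),\qquad H\rho=\frac x\delta-u\quad(t=\delta). \tag{16}
$$
For non-real $y$ the equation $x(z;t)=y$ has no real root, so its roots in $\mathbb H$ can be counted by letting $y\to\infty$. For $t=L$ and $\mathrm{Im}\,y>0$ there is exactly one, and it satisfies $z(y)\sim y$. The function $f(z(y))$ is analytic, bounded and asymptotic to $1/y$. Its boundary values are $u-i\pi\rho$ in the fluid and are real elsewhere. It is therefore the Stieltjes transform of $\rho$, which proves the first identity.

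For $t=\delta$ and $\mathrm{Im}\,y<0$, the only root in $\mathbb H$ satisfies $z(y)\sim\delta r_0/y$. The same argument, applied to $g(z(y))/\delta=y/\delta-f(z(y))$, proves the second identity.

### C. The flow is the unique minimum

Let $Y$ be any competitor with finite $F$, and put $W=Y-X$. Let $\chi(s)$ be the piecewise linear cutoff which vanishes outside $[\eta,1-\eta]$ and equals one on $[2\eta,1-2\eta]$. The integrand in Eq. (9) is nonnegative and convex in $(Y_t,Y_s)$, so
$$
\mathcal A[Y]\ge\iint\chi\Big(u^2+\frac{\pi^2}3\rho^2+W_t^2\Big)+2\iint\chi\,(uW_t-\Pi W_s).
$$
Here $W_s$ may be taken to be the full distributional derivative, since the singular part of $Y_s$ is nonnegative and only lowers the right side. Integrating by parts and using $u_t=\Pi_s$, the last term becomes
$$
2\Big[\int\chi uW\,ds\Big]_\delta^L+2\iint\chi'\,\Pi W . \tag{17}
$$

The second term needs care, because $\Pi$ diverges where the fluid touches a wall. Consider the edge $s\to0$. Let $d(t)$ be the smaller of $1$ and the distance from $t$ to the set $\{t_k:\epsilon_k=1\}$. By Eq. (13), $|f|\le Cd^{-1/3}$ for $s\le\frac12$ and $\delta\le t\le L$. We claim that
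$$
\int_\delta^L\Pi\,dt\le C,\qquad\int_\delta^L\Pi\,d(t)\,dt\le Cs\qquad\Big(s\le\frac12\Big). \tag{18}
$$
The $s$-derivatives of these integrals are $[u]_\delta^L$ and $[ud]_\delta^L-\int X_t\,d'\,dt$. Both are bounded, since $X$ is bounded and $d'$ is piecewise constant. Moreover $\Pi d$ is bounded and tends to zero as $s\to0$ for almost every $t$. The second integral therefore vanishes as $s\to0$, and Eq. (18) follows.

If $d(t)<1$, let $t_k$ be the nearest time with $\epsilon_k=1$. We use the monotonicity of $Y$, the constraint at $t_k$ and the Cauchy–Schwarz inequality:
$$
Y(t,s)\ge\frac1s\int_0^s\big[Y(t,s')-Y(t_k,s')\big]ds'\ge-\sqrt{\frac ds}\,\Big(\iint_{s'<s}Y_t^2\Big)^{1/2}.
$$
If $d(t)=1$, we compare instead with the time $\delta$, at which $Y$ is bounded. In both cases $Y\ge-o(1)\sqrt{d/s}$ as $s\to0$, uniformly in $t$. Integrating $|X_t|\le Cd^{-1/3}$ also gives $|X|\le o(1)+Cd^{2/3}$. Eq. (18) and Hölder's inequality now yield
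$$
\liminf_{s\to0}\int_\delta^L\Pi Y\,dt\ge0,\qquad\lim_{s\to0}\int_\delta^L\Pi|X|\,dt=0 . \tag{19}
$$
The edge $s\to1$ is treated in the same way after the reflection $x\to-x$, $s\to1-s$. So the second term of (17) has a nonnegative lower limit as $\eta\to0$, and
$$
\mathcal A[Y]\ge\mathcal A[X]+\iint W_t^2+2\Big[\int uW\,ds\Big]_\delta^L .
$$

At each end time, the concavity of the logarithm gives
$$
-\Sigma[Y]\ge-\Sigma[X]-2\int W\,H\rho(X)\,ds .
$$
To obtain this, apply the tangent inequality to the pairs with $|X(s)-X(s')|>\eta$ and let $\eta\to0$. The truncated Hilbert transforms converge in $L^2$.

When these inequalities are inserted in Eq. (8), all terms linear in $W$ cancel by Eq. (16). We are left with
$$
F[Y]\ge F[X]+\frac1\delta\int W(\delta,s)^2ds+\iint W_t^2\,ds\,dt . \tag{20}
$$
Thus $X$ is the unique minimizer.

### D. The minimal action and the constrained density of states

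The real part of the second identity in Eq. (12), together with Eq. (15), gives at fixed $s$
$$
\Big(\frac{Xu}2+\ln|z|\Big)_t=\frac{u^2+\pi^2\rho^2}2,\qquad(Xu)_t=u^2-\frac{\pi^2}3\rho^2+(X\Pi)_s .
$$
Add half of the second equation to the first and integrate. The term $(X\Pi)_s$ contributes nothing, by Eq. (19) and its reflection. Hence
$$
\mathcal A[X]=\Big[\int_0^1\big(Xu+\ln|z|\big)\,ds\Big]_\delta^L .
$$

The value $F[X]$ equals $-\lim\frac4{\beta N^2}\ln P_{N,n}$, so it does not depend on $\delta$ or $L$. We let $\delta\to0$ and $L\to\infty$. By Eq. (14), the law of $X/\sqrt t$ tends to the semicircle at both ends, with bounded support and bounded density. Therefore $\int x^2d\mu_t\sim t$, $\Sigma(\mu_t)=\frac12\ln t-\frac14+o(1)$ and $\int Xu\,ds\to\frac12$. This gives
$$
F[X]=1+\ln\delta-\frac32-\Big(\frac{\ln\delta}2-\frac14\Big)-\Big(\frac{\ln L}2-\frac14\Big)+\ln\frac{\sqrt L}{r_0\sqrt\delta}+o(1)=-\ln r_0+o(1).
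$$
This proves Eq. (6) for any admissible pair.

Since the minimizer is unique, Laplace's method also identifies the conditioned spectra. The empirical eigenvalue distribution of $B(t_k)$ converges weakly, in conditional probability, to
$$
\rho_k(x)=-\frac1\pi\,\mathrm{Im}f(z),\qquad g(z)+t_kf(z)=x,\quad z\in\mathbb H, \tag{21}
$$
with $\rho_k=0$ where there is no such root. Its support is a single interval. By Eq. (10), it diverges as $|x|^{-1/2}$ at the wall.

### E. Existence of an admissible pair

We construct the ratio $T=-g/f$ from its Riemann surface. Cut the interval $[0,\infty]$ into pieces in two ways. For the first family, cut at the $t_k$ with $\epsilon_k=1$. For the second, cut at those with $\epsilon_k=-1$. This gives $n+2$ pieces in all. For each piece take a copy of the Riemann sphere, slit along that piece.

Put $t_{n+1}=\infty$. Each interval $(t_k,t_{k+1})$, $0\le k\le n$, lies in one piece of each family. Glue the two corresponding sheets crosswise along it. The result is a connected covering $T$ of the sphere, of degree $n+2$. Three sheets meet over each of $t_1,\dots,t_n$, and two meet over $0$ and over $\infty$. The total branching is $2n+2$, so the surface is a sphere by the Riemann–Hurwitz formula.

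Complex conjugation on every sheet is an anticonformal involution. Its fixed circle consists of $n+2$ arcs, namely the unslit parts of the real lines. The arcs of each family form a chain from the branch point over $0$ to the branch point over $\infty$. This chain passes through the cut points of the family in increasing order.

Choose a coordinate $z$ in which the involution is $z\mapsto\bar z$, these two branch points are $0$ and $\infty$, and the first chain is the negative axis. As $T$ is negative for large real $z$, we can scale $z$ so that $T\sim-z^2$ at infinity. The branch points $p_k$ over $t_k$ then have the required signs and order.

Each of the $n$ sheets with a bounded slit carries one simple pole of $T$, on its real arc. So there is one pole in each gap between neighbouring points of $\{p_0,\dots,p_n\}$. Let $Q$ be the monic polynomial with these $n$ zeros, and let $R=\prod_{k=1}^n(z-p_k)$. We know all the critical points of $T$, so $T'=-2zR^2/Q^2$. Define
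$$
f=\frac Q{zR},\qquad g=-Tf .
$$
The zeros and poles of $f$ interlace, so its residues $r_k$ are positive. The function $g$ is regular at $0$ and at the zeros of $Q$, has residue $-t_kr_k$ at $p_k$, and behaves as $z$ at infinity. Finally, $fg'-f'g=-f^2T'=2/z$. The pair is admissible, and the proof of Eq. (6) is complete.

For later use we note that, by Eq. (10),
$$
T\sim-z^2/r_0^2\quad(z\to0),\qquad T\sim-z^2\quad(z\to\infty). \tag{22}
$$

## III. Two Correlated Matrices: the Analogue of Sheppard's Formula

The relation between $\alpha$ and $\omega$ in Eq. (2) can be written as $1-\alpha=(\omega-1)^3/(3\omega-1)$. So $\alpha$ decreases from $1$ to $-1$ as $\omega$ increases from $1$ to $2+\sqrt3$. At $\omega=3$ we have $\alpha=0$, and Eq. (2) is the square of Eq. (1).

For $\omega\ne3$ put
$$
r=\frac{4-\omega-\omega^{-1}}6,\qquad p_1=\omega-3,\qquad p_2=\omega^{-1}-3 .
$$
Then $p_1+p_2=-2-6r$ and $p_1p_2=18r-2$. With $R=(z-p_1)(z-p_2)$, define
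$$
f=\frac Q{zR},\qquad g=\frac{zA}R,\qquad Q=z^2+8rz+rp_1p_2,\qquad A=z^2+8z+\frac{p_1p_2}r .
$$
Eq. (5) becomes the polynomial identity $2AQ+z(A'Q-AQ')=2R^2$, which is checked by comparing coefficients. The residues of $f$, and the values $t_k=-g/f$ at the poles, are
$$
r_0=r,\qquad r_1=\frac{1+\omega^{-1}}6,\qquad r_2=\frac{1+\omega}6,\qquad t_1=\frac{\omega p_1^2}r,\qquad t_2=\frac{p_2^2}{\omega r}.
$$
All of these are positive. For $\omega<3$ we have $p_2<p_1<0$, and for $\omega>3$ we have $p_2<0<p_1$. The pair is therefore admissible with $\epsilon_k=-\mathrm{sgn}\,p_k$. The corresponding correlation is
$$
\epsilon_1\epsilon_2\sqrt{t_1/t_2}=\frac{\omega p_1}{p_2}=\frac{\omega^2(3-\omega)}{3\omega-1}.
$$
This proves Eq. (2). Some features of the result are worth noting.

- As $\alpha\to1$ the two matrices merge and $r\to1/3$. As $\alpha\to-1$ we have $r\sim(1+\alpha)/(6\sqrt3)$. At $\alpha=4/5$ we have $\omega=2$, and $P_{N,2}=2^{-\beta N^2/2+o(N^2)}$.

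- For small $\alpha$, $r=\frac19\big(1+\frac{32}{27}\alpha+\dots\big)$. First-order perturbation theory gives an independent check. It predicts the coefficient $2m^2$, where $m=4/(3\sqrt3)$ is the mean of the one-wall density of [1] in our units. Indeed $2m^2=32/27$.

- The equation for $z$ in (21) is now cubic, whereas it is quadratic for a single matrix.

## IV. Persistence of a Stationary Sequence

Each term of the series in Eq. (3) increases with $r_*$. The sum equals $-\alpha/(1-\alpha)<\frac12$ at $r_*=0$ and diverges as $r_*\to1$, so there is a unique root. For $\alpha=0$ the root is $1/3$, and Eq. (3) reduces to Eq. (1).

Now let $\alpha\ne0$, and take $t_k=\alpha^{-2k}$ and $\epsilon_k=(\mathrm{sgn}\,\alpha)^k$ for $k\ge1$. We write $\asymp$ for equality up to a factor bounded above and below independently of $n$.

### A. The periodic surface

On the surface of Section II E, exactly one sheet has $t_k$ in the interior of its slit. Let $\gamma_k$ be the circle $|T|=t_k$ on that sheet. It is a simple closed curve through $p_k$, and it separates the gluings at earlier times from those at later times. Consecutive curves bound an annulus.

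Carry out the same gluing with the cut points $\alpha^{-2k}$ for all $k\in\mathbb Z$. The resulting surface is a doubly infinite chain of conformally identical annuli. It is therefore the punctured plane, with a coordinate $Z$ that tends to infinity with $k$. We put the branch point over $T=1$ at $Z=1$.

This surface has three symmetries. Conjugation acts as $Z\mapsto\bar Z$. The time reversal $T\mapsto1/\bar T$ acts as $Z\mapsto1/\bar Z$, so $\gamma_0$ is the unit circle. The shift $T\mapsto\alpha^{-2}T$ acts as $Z\mapsto Z/q$, with $q$ real and $|q|<1$. The shift exchanges the two real half-axes exactly when $\alpha<0$, so $q$ has the sign of $\alpha$. The curve $\gamma_k$ is the circle $|Z|=|q|^{-k}$.

Each sheet with a bounded slit carries one zero and one pole of $T$, and there are no others. The shift permutes these sheets simply transitively. Consider the sheet whose slit has its right end at $T=1$. Its pole lies on the positive $Z$ axis between $\gamma_{-1}$ and $\gamma_0$, say at $Z=r$ with $|q|<r<1$. The poles of $T$ are thus the points $rq^j$, $j\in\mathbb Z$. By time reversal, its zeros are the points $q^j/r$.

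Let $\Theta(x)=\prod_{j\ge0}(1-q^jx)(1-q^{j+1}/x)$, which satisfies $\Theta(qx)=-\Theta(x)/x$. The function $T\,\Theta(r/Z)/\Theta(rZ)$ has no zeros or poles, and the shift multiplies it by a constant. It is therefore a constant times a power of $Z$. On the unit circle $T$ winds once in the positive sense, while the two theta factors do not wind. Since $T(1)=1$, we conclude that
$$
T(Z)=Z\,\frac{\Theta(rZ)}{\Theta(r/Z)} .
$$
This function satisfies $T(Z/q)=(r/q)^2T(Z)$, so $q=\alpha r$. Moreover $Z=1$ is a critical point, so
$$
\frac12=-\frac{r\,\Theta'(r)}{\Theta(r)}=\sum_{m\ge1}\frac{r^m-(q/r)^m}{1-q^m}.
$$
This is the equation in (3). Hence $r=r_*$.

### B. Comparison with a finite sequence

Consider the surface for $n\ge5$ matrices, with its coordinate $z$. The disc bounded by $\gamma_3$ that contains $z=0$ does not depend on $n$, and neither does the function $T$ on it. The function $z$ is univalent on this disc. Koebe's growth theorem and Eq. (22) give $|p_2|\asymp r_0$. The same argument, applied to $1/z$ and $T/t_n$ beyond $\gamma_{n-2}$, gives $|p_{n-1}|\asymp\sqrt{t_n}=|\alpha|^{-n}$.

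The annulus between $\gamma_1$ and $\gamma_n$ is common to the finite and the periodic surface. On it, $z$ is a univalent, nonvanishing function of $Z$ with winding number one. The mean of $\ln|z/Z|$ over a circle is therefore independent of the radius. Koebe's one-quarter theorem bounds $|d\ln z/d\ln Z|$ on $\gamma_2$ and $\gamma_{n-1}$, so $\ln|z|$ varies by $O(1)$ on each of them. It follows that $|p_2/p_{n-1}|\asymp|q|^n$.

Combining the three estimates, we obtain
$$
r_0\asymp|q/\alpha|^n=r_*^{\,n}. \tag{23}
$$

It remains to exchange the limits $N\to\infty$ and $n\to\infty$. Let $\mathcal K$ be the one-step transition operator of the sequence, restricted on both sides to positive definite matrices. It acts on $L^2$ of the Gaussian ensemble, and is compact, self-adjoint and positivity preserving. Let $\Lambda$ be its norm and $\psi\ge0$ a normalized top eigenfunction. For $n\ge2$ we have $P_{N,n}=\langle1,\mathcal K^{n-1}1\rangle$.

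Nelson's hypercontractive inequality [17] says that the transition operator is a contraction from $L^2$ to $L^b$, with $b=1+\alpha^{-2}>2$. Thus $\|\psi\|_b\le1/\Lambda$. Hölder's inequality then gives $\|\psi\|_1\ge\Lambda^C$, where $C$ depends only on $\alpha$. For odd $n$, the spectral theorem yields
$$
\Lambda^{n-1+2C}\le P_{N,n}\le\Lambda^{n-1}.
$$
As $P_{N,n}$ decreases with $n$, the limit $\Lambda_N$ exists and equals $\Lambda$. We now take logarithms, let $N\to\infty$ using Eq. (6), and then let $n\to\infty$ using Eq. (23). This proves Eq. (3).

Two limits provide checks.

- For small $\alpha$, $r_*=\frac13\big(1+\frac{32}{27}\alpha+\dots\big)$. The correction per neighbouring pair is the one found in Section III.

- For $\alpha>0$, Eq. (3) implies $0<\frac{r_*}{1-r_*}-\frac\alpha{1-\alpha}\le\frac12$. Hence $\ln r_*\sim\ln\alpha$ as $\alpha\to1$. Since $t_n=\alpha^{-2n}$, this matches, at order $N^2$, the decay $t^{-N(N+1)/4}$ for a continuously monitored GUE Brownian motion [6].

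## V. Conclusions

We have extended the hard wall problem from one Gaussian matrix to a Gauss–Markov sequence of them. For $\beta=1,2,4$ the results are the following.

(i) For a fixed number of matrices with fixed nonzero correlations, the probability that all are positive definite is $r_0^{\,\beta N^2/4+o(N^2)}$. The number $r_0$ is determined by Eqs. (4) and (5), and the conditioned spectra by Eq. (21).

(ii) For two matrices, $r_0$ is the algebraic function of the correlation given in Eq. (2).

(iii) For a stationary sequence, the persistence constant is given for large $N$ by the series (3). The limits $N\to\infty$ and $n\to\infty$ may be taken in either order.

Our formulas concern only the order $N^2$ and walls at the origin. With displaced walls, some constraints may become inactive and Eq. (5) must be modified. Correlations that are not Markovian lie outside the fluid description used here. We leave these extensions open.

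## References

[1] D. S. Dean and S. N. Majumdar, Phys. Rev. Lett. **97**, 160201 (2006); Phys. Rev. E **77**, 041108 (2008).

[2] W. F. Sheppard, Phil. Trans. R. Soc. A **192**, 101 (1899).

[3] S. N. Majumdar, A. J. Bray and G. C. M. A. Ehrhardt, Phys. Rev. E **64**, 015101 (2001); F. Aurzada, S. Mukherjee and O. Zeitouni, Ann. Inst. H. Poincaré Probab. Statist. **57**, 1411 (2021).

[4] M. Adler and P. van Moerbeke, Ann. Math. **149**, 921 (1999); C. A. Tracy and H. Widom, Commun. Math. Phys. **252**, 7 (2004); I. Rumanov, arXiv:1007.3793.

[5] B. Eynard, J. Stat. Mech. P10006 (2005); M. Bertola, J. Phys. A **39**, 8823 (2006).

[6] T. Gautié, P. Le Doussal, S. N. Majumdar and G. Schehr, J. Stat. Phys. **177**, 752 (2019).

[7] A. Matytsin, Nucl. Phys. B **411**, 805 (1994).

[8] A. Guionnet and O. Zeitouni, J. Funct. Anal. **188**, 461 (2002) and **216**, 230 (2004); A. Guionnet, Commun. Math. Phys. **244**, 527 (2004).

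[9] J. Huang and C. McSwiggen, *Asymptotics of generalized Bessel functions and weight multiplicities via large deviations of radial Dunkl processes*, Probab. Theory Relat. Fields (2024).

[10] A. G. Abanov, arXiv:cond-mat/0504307; R. Kenyon and A. Okounkov, Acta Math. **199**, 263 (2007).

[11] E. Duse and A. Metcalfe, Int. J. Math. **26**, 1550093 (2015).

[12] R. J. McCann, Adv. Math. **128**, 153 (1997).

[13] A. Eremenko and A. Gabrielov, Ann. Math. **155**, 105 (2002).

[14] G. Ben Arous and A. Guionnet, Probab. Theory Relat. Fields **108**, 517 (1997); F. Hiai and D. Petz, *The Semicircle Law, Free Random Variables and Entropy* (AMS, 2000), Ch. 5.

[15] G. Hargé, Probab. Theory Relat. Fields **130**, 415 (2004).

[16] L. Ambrosio, N. Gigli and G. Savaré, *Gradient Flows in Metric Spaces and in the Space of Probability Measures* (Birkhäuser, 2005).

[17] E. Nelson, J. Funct. Anal. **12**, 211 (1973).
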